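# A fixed memory Broyden method with local q-superlinear convergence for initial Jacobian errors of low rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van de Rotten and Verduyn Lunel proved that the method of Broyden remains locally q-superlinearly convergent if the part removed from the quasi-Newton matrix in each iteration is smaller than the step. Their rank reduction method, which stores $p$ pairs of vectors, need not satisfy this condition. We give a different reduction rule, also with $p$ pairs, for which no such condition is needed.

Let the Jacobian of $g$ be Lipschitz at a zero $x^*$, with nonsingular value $J$, and let $B_0$ be the initial matrix. If $\|I-J^{-1}B_0\|<1/2$, the new method converges locally for every $p$. If moreover $\operatorname{rank}(J-B_0)<p$, the convergence is q-superlinear, with an explicit rate. For arbitrary rank, the ratio of the new residual to the step is asymptotically at most $(1+\eta)\sigma_p(J-B_0)$, where $\eta>0$ is arbitrarily small if $x_0$ is close enough to $x^*$. With a step bound that uses an upper estimate of $\|J^{-1}\|$, the condition on $B_0$ can be replaced by $\|J^{-1}\|\sigma_p(J-B_0)<1/2$. Two examples show that $\sigma_p(J-B_0)$ is attained, and that the original reduction rule can converge only linearly when $J-B_0$ has rank two.

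**Keywords**

Limited memory, Broyden, quasi-Newton, rank reduction, singular values, q-superlinear convergence.

## 1 Introduction

A periodic state of a periodically forced process, such as a reverse flow reactor, is a fixed point of a period map $f:\mathbb R^n\to\mathbb R^n$. With $g(x)=f(x)-x$, computing it amounts to solving

$$g(x)=0. \tag{1.1}$$

Each evaluation of $g$ requires a time integration, and a fine spatial grid makes $n$ too large for an $(n\times n)$-matrix to be stored. One therefore wants a method with one evaluation per step and a fixed number of stored vectors.

The method of Broyden [2] meets the first requirement. It computes

$$x_{k+1}=x_k-B_k^{-1}g(x_k), \tag{1.2}$$

and, with $s_k=x_{k+1}-x_k$ and $y_k=g(x_{k+1})-g(x_k)$, it updates $B_k$ by the case $R_k=0$ of

$$B_{k+1}=B_k+(y_k-B_ks_k)\frac{s_k^T}{s_k^Ts_k}-R_k\Big(I-\frac{s_ks_k^T}{s_k^Ts_k}\Big). \tag{1.3}$$

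Broyden, Dennis and Moré [3] proved local q-superlinear convergence. For the full memory method, Griewank [9] related the rate to the singular values of the initial Jacobian error, and Lin, Ye and Zhang [11] obtained an explicit bound of the form $(c/\sqrt k)^k$.

To meet the second requirement, van de Rotten and Verduyn Lunel [15] introduced the Broyden Rank Reduction (BRR) method. It takes for $R_k$ the $p$th term of the singular value decomposition of $B_k-B_0$, so that $B_k-B_0$ never has rank above $p$. Their main result [15, Theorem 3.3] states that (1.2), (1.3) converges q-superlinearly if $x_0$ is near $x^*$, $B_0$ is near the Jacobian $J$ at $x^*$, and

$$\|R_k\|_F<\|s_k\|\qquad\text{for all }k. \tag{1.4}$$

They observe that (1.4) eventually fails in their simulations, so the theorem does not cover their method with fixed $p$.

Several other ways to combine limited memory with superlinear convergence have been studied.

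- Ziani and Guyomarc'h [17] let $p$ grow when the convergence slows down, so the memory is not fixed in advance.
- For minimization, the aggregation of Berahas, Curtis and Zhou [1] reproduces the full BFGS matrix when the span of the steps fits in the memory.
- Gao, Mokhtari and Koppel [6] obtain a superlinear rate with fixed memory. They use Hessian-vector products and assume a bound on a condition number of the Hessian error along the iteration.
- If some components of $g$ are affine and $B_0$ is exact in those rows, the Broyden process reduces to a smaller one, see Mannel [12].

We know of no earlier result that gives q-superlinear convergence of a fixed memory Broyden method, for a general nonlinearity, under conditions on $J$ and $B_0$ alone.

In this paper we keep the form (1.3) and the rank bound $p$, and change the choice of $R_k$. Hypothesis (1.4) then disappears. If $\|I-J^{-1}B_0\|<1/2$, $\eta>0$, and $x_0$ is close enough to $x^*$, we prove convergence and

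$$\limsup_{k\to\infty}\frac{\|g(x_{k+1})\|}{\|s_k\|}\le(1+\eta)\,\sigma_p(J-B_0). \tag{1.5}$$

In particular, the convergence is q-superlinear if $\operatorname{rank}(J-B_0)<p$. The admissible distance from $x_0$ to $x^*$ does not depend on $n$, $p$ or $\sigma_p(J-B_0)$. With a bound on the steps, only $\sigma_p(J-B_0)$ has to be small, and the first $p-1$ singular values may be arbitrarily large. In that version the admissible distance also depends on the first $p$ singular values.

The number $\sigma_p(J-B_0)$ is the error of the best correction of rank $p-1$ to $B_0$. Up to the factor $1+\eta$, the method thus achieves the bound that this unknown correction would guarantee.

The difficulty lies in the nonlinearity. Even if $J-B_0$ has low rank, each Broyden update may contain a small component in a new direction. Components of this kind from the first iterations can occupy the memory for ever, because later information may be smaller still. Our method gives recent data more weight and shrinks the stored vectors, in such a way that the sum of all $\|R_k\|_F$ is small. If the total shrinkage passes a threshold, then $\sigma_p(J-B_0)$ must dominate all future nonlinear errors, and the method changes once to a rule suited to that situation.

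Section 2 defines the method, and Section 3 contains the convergence theorems and their proofs. Section 4 treats two testfunctions analytically. Section 5 collects the conclusions.

## 2 Definition of the Weighted Rank Reduction Method

We write $\|\cdot\|$ for the $l_2$-norm, $\|\cdot\|_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. Singular values are ordered decreasingly and continued by zeros. For $s_k\ne0$ and $g(x_k)\neq0$ put

$$d_k=\frac{s_k}{\|s_k\|},\qquad P_k=d_kd_k^T,\qquad \theta_k=\|g(x_k)\|^{1/2},$$

$$z_k=\frac{y_k-B_0s_k}{\|s_k\|},\qquad r_k=\frac{y_k-B_ks_k}{\|s_k\|}.$$

A rank reduction method chooses a matrix $\widetilde Q_k$ of rank at most $p-1$ and sets

$$B_{k+1}=B_0+\widetilde Q_k(I-P_k)+z_kd_k^T. \tag{2.1}$$

This is (1.3) with $R_k=B_k-B_0-\widetilde Q_k$. Hence the secant equation $B_{k+1}s_k=y_k$ holds, and $\operatorname{rank}(B_{k+1}-B_0)\le p$. In the BRR method, $\widetilde Q_k$ is the truncated singular value decomposition of $B_k-B_0$. Our choice is the following.

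**Definition 2.1 (The Weighted Rank Reduction Method)** *Let $p\ge1$. The WRR update is (2.1), with $\widetilde Q_k$ determined in two stages.*

*First stage. Start with $C_0=D_0=0\in\mathbb R^{n\times p}$. In iteration $k$, let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $C_k^TC_k$, with orthonormal eigenvectors $w_1,\dots,w_p$, and put $\delta_k=\lambda_p$. As long as $\delta_0+\dots+\delta_k\le1$, set*

$$G=\Big[\sqrt{1-\delta_k/\lambda_1}\,w_1,\ \dots,\ \sqrt{1-\delta_k/\lambda_{p-1}}\,w_{p-1}\Big],\qquad \widetilde C_k=C_kG,\qquad \widetilde D_k=D_kG, \tag{2.2}$$

*where $0/0$ is read as $0$, and*

$$\widetilde Q_k=\widetilde C_k\widetilde D_k^T,\qquad C_{k+1}=\big[\widetilde C_k,\ \theta_k^{-1/2}z_k\big],\qquad D_{k+1}=\big[(I-P_k)\widetilde D_k,\ \theta_k^{1/2}d_k\big]. \tag{2.3}$$

*Second stage. Let $\ell$ be the first $k$ with $\delta_0+\dots+\delta_k>1$, and $\ell=\infty$ if there is none. Put $U_\ell=V_\ell=0\in\mathbb R^{n\times(p-1)}$. For $k>\ell$ set*

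$$a_k=(I-P_{k-1})d_k,\qquad \beta_k=\big(\|a_k\|^2+\theta_{k-1}-\|V_{k-1}^Ta_k\|^2\big)^{1/2},$$

$$U'=\Big[U_{k-1},\ \frac{r_k}{\beta_k}\Big],\qquad V'=\Big[V_{k-1},\ \frac{a_k-V_{k-1}V_{k-1}^Ta_k}{\beta_k}\Big], \tag{2.4}$$

*and $U_k=U'W$, $V_k=V'W$. Here the columns of $W$ are orthonormal eigenvectors of $U'^TU'$ for its $p-1$ largest eigenvalues. For $k\ge\ell$ take $\widetilde Q_k=U_kV_k^T$.*

*The WRR method is iteration (1.2) with the WRR update. It stops if $g(x_k)=0$.*

Eigenvectors of multiple eigenvalues may be chosen arbitrarily. Lemma 3.6 shows that $\beta_k>0$. The update makes sense for any nonzero steps, whether or not they come from (1.2).

For $k\le\ell$ we have $B_k=B_0+C_kD_k^T$. For $k>\ell$ the matrix $B_k$ is determined by $U_{k-1}$, $V_{k-1}$, $z_{k-1}$ and $d_{k-1}$. So $p$ pairs of vectors are kept in both stages. For $p\le n$ an iteration uses one evaluation of $g$, $2pn+O(n+p^2)$ storage locations and $O(np^2)$ operations. This count assumes a simple $B_0$, such as $-I$, and the Sherman–Morrison–Woodbury formula for the step.

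For initial matrices far from the Jacobian we use a safeguard. Step bounds have been combined with Broyden updates since Powell [14].

**Definition 2.2 (Bounded steps)** *Let $\Lambda>0$. If $B_k$ is nonsingular, let $s_k$ be the full step $-B_k^{-1}g(x_k)$, scaled down to length $\Lambda\|g(x_k)\|$ if it is longer. If $B_k$ is singular, let $s_k$ be a null vector of $B_k$ of length $\Lambda\|g(x_k)\|$. The bounded WRR method uses $x_{k+1}=x_k+s_k$ and the WRR update.*

**Remark 2.3** Several ingredients are borrowed. The shrinkage of $C_k$ in (2.2), and the trace argument for (3.10) below, are those of the Frequent Directions sketch [8]. Sketches of a product of two factors appear in [13, 16]. The second stage combines a regularized version of the projected update of Gay and Schnabel [7] with an incremental singular value decomposition, cf. [4]. Its analysis adds one coordinate per observation, a device used for the perceptron by Freund and Schapire [5]. What we add is the opposite weighting of the two factors in (2.3), which makes the perturbations summable, together with the switching test and the convergence analysis.

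## 3 Convergence of the Weighted Rank Reduction Method

Throughout this section $g$ is differentiable on the open ball $\mathcal D$ of radius $\Delta$ around $x^*$, $g(x^*)=0$, and $J=J_g(x^*)$ is nonsingular. As in [3, 15] we assume that, for some $K>0$,

$$\|J_g(x)-J\|\le K\|x-x^*\|,\qquad x\in\mathcal D. \tag{3.1}$$

We put $\gamma=\|J^{-1}\|$ and call $K$, $\Delta$, $\|J\|$ and $\gamma$ the *constants of $g$*. Further,

$$A=J-B_0,\qquad \sigma=\sigma_p(A),\qquad F=\Big(\sum_{i<p}\sigma_i(A)^2\Big)^{1/2},$$

$$t_k=\|x_k-x^*\|,\qquad \rho_k=\|r_k\|,\qquad \nu_k=\frac{y_k-Js_k}{\|s_k\|}.$$

Thus $z_k=Ad_k+\nu_k$. The first lemma is the usual consequence of the mean value inequality, cf. [3].

**Lemma 3.1** *For $u,v\in\mathcal D$,*

$$\|g(v)-g(u)-J(v-u)\|\le K\max\{\|u-x^*\|,\|v-x^*\|\}\,\|v-u\|. \tag{3.2}$$

*In particular, if $\|x-x^*\|\le\Delta_0:=\min\{\Delta/2,\,1/(2\gamma K)\}$, then*

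$$\|x-x^*\|/(2\gamma)\le\|g(x)\|\le2\|J\|\,\|x-x^*\|. \tag{3.3}$$

Our main result is the following.

**Theorem 3.2** *Let $0\le\kappa<1/2$, $\kappa/(1-\kappa)<q<1$ and $0<\eta<1$. There is an $\varepsilon>0$, depending only on $\kappa$, $q$, $\eta$ and the constants of $g$, with the following property. For every $p\geq1$, every $B_0$ with $\|I-J^{-1}B_0\|\le\kappa$ and every $x_0$ with $t_0\le\varepsilon$, the WRR method is well defined and $t_{k+1}\le qt_k$. Moreover, there are $\xi_k\ge0$ with $\sum_k\xi_k^2\le(2F+\eta)^2$ such that in every step*

$$\|g(x_{k+1})\|\le\big((1+\eta)\sigma+\xi_k\big)\|s_k\|, \tag{3.4}$$

$$\|x_{k+1}-x^*\|\le2\gamma\big((1+\eta)\sigma+\xi_k\big)\|x_k-x^*\|. \tag{3.5}$$

*Consequently, for $k\geq1$,*

$$\|x_k-x^*\|\le\Big[2\gamma\Big((1+\eta)\sigma+\frac{2F+\eta}{\sqrt k}\Big)\Big]^k\|x_0-x^*\|. \tag{3.6}$$

*Unless the method stops at $x^*$, (1.5) holds, and the convergence is q-superlinear if $\operatorname{rank}(J-B_0)<p$.*

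With bounded steps, $B_0$ need not be close to $J$.

**Theorem 3.3** *Let $p\ge1$, $\Lambda\ge2\gamma$ and $0<\eta<1$, and let $B_0$ be any matrix with $(1+\eta)\gamma\sigma<1/2$. There is an $\varepsilon>0$, depending only on $\Lambda$, $\eta$, $\sigma$, $F$ and the constants of $g$, such that for $t_0\le\varepsilon$ the bounded WRR method is well defined and converges to $x^*$.*

*With at most $n_0$ exceptions, where $n_0$ depends only on $\gamma$, $\eta$, $\sigma$ and $F$, the steps are full steps and satisfy (3.4) and (3.5), with $\sum_k\xi_k^2\le(2F+\eta)^2$. Unless the method stops at $x^*$, (1.5) holds, and the convergence is q-superlinear if $\operatorname{rank}(J-B_0)<p$.*

The proofs rest on three lemmas. The first deals with general perturbations $R_k$, and the other two with the two stages. In all three, $x_0,\dots,x_m$ are arbitrary points of $\mathcal D$ with $s_k\ne0$ and $g(x_k)\neq0$ for $k<m$.

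Let $\Pi$ be the orthogonal projection onto the first $\min\{p-1,n\}$ left singular vectors of $A$. Then

$$\operatorname{rank}\Pi\le p-1,\qquad\|\Pi A\|_F=F,\qquad\|(I-\Pi)A\|=\sigma.$$

The first lemma is a variant of the summation argument of [3].

**Lemma 3.4** *Let $B_1,\dots,B_m$ be given by (1.3) with arbitrary $R_k$, and put $\omega=\sum_{k<m}(\|R_k\|_F+\|\nu_k\|)$. Then*

$$\|J^{-1}(B_k-J)\|\le\|J^{-1}A\|+\gamma\omega,\qquad k\le m, \tag{3.7}$$

$$\sum_{k<m}(\rho_k-\sigma)_+^2\le(F+2\omega)^2. \tag{3.8}$$

**Proof** The errors $E_k=B_k-J$ satisfy $E_0=-A$ and

$$E_{k+1}=E_k(I-P_k)+Y_k,\qquad Y_k=\nu_kd_k^T-R_k(I-P_k). \tag{3.9}$$

With $\omega_k=\|Y_k\|_F$ we have $\sum_{k<m}\omega_k\le\omega$. Multiplying (3.9) by $J^{-1}$ and taking norms gives (3.7).

Split $E_k=S_k+T_k$, where

$$S_0=-\Pi A,\quad S_{k+1}=S_k(I-P_k)+Y_k,\qquad T_0=-(I-\Pi)A,\quad T_{k+1}=T_k(I-P_k).$$

Then $\|T_k\|\le\sigma$ and $\|S_k\|_F\le F_k:=F+\sum_{j<k}\omega_j$. Since $\|S_k(I-P_k)\|_F^2=\|S_k\|_F^2-\|S_kd_k\|^2$,

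$$\|S_{k+1}\|_F^2\le\|S_k\|_F^2-\|S_kd_k\|^2+2F_k\omega_k+\omega_k^2.$$

The last two terms add up to $F_{k+1}^2-F_k^2$. Summation gives $\sum_{k<m}\|S_kd_k\|^2\le F_m^2\le(F+\omega)^2$.

Finally $r_k=\nu_k-E_kd_k$, so $(\rho_k-\sigma)_+\le\|S_kd_k\|+\|\nu_k\|$. The triangle inequality in $\mathbb R^m$ yields (3.8). □

The next lemma is what replaces (1.4). It bounds the sum of all perturbations in the first stage, however many there are.

**Lemma 3.5** *The WRR update satisfies*

$$\sum_{j\le k}\delta_j\le\sum_{j<k}\frac{(\sigma+\|\nu_j\|)^2}{\theta_j},\qquad k\le\min\{\ell,m\}, \tag{3.10}$$

$$\sum_{j\le k}\|R_j\|_F\le\Big(\sum_{j<k}\theta_j\Big)^{1/2},\qquad k<\min\{\ell,m\}. \tag{3.11}$$

**Proof** For the purpose of the proof, define $G$, $\widetilde C_k$ and $\widetilde D_k$ by (2.2) for all $k\le\min\{\ell,m\}$. The matrix $I-GG^T$ has the eigenvectors $w_i$, with eigenvalue $\delta_k/\lambda_i$ for $i<p$ and eigenvalue $1$ for $i=p$. Let $M$ be its symmetric square root and $X=C_kM$. Then

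$$X^TX=\delta_kI_p,\qquad C_kC_k^T=\widetilde C_k\widetilde C_k^T+XX^T.$$

Hence $\|X\|_F^2=p\delta_k$ and $\|\Pi X\|_F^2\le(p-1)\delta_k$. It follows that

$$\|(I-\Pi)C_k\|_F^2-\|(I-\Pi)\widetilde C_k\|_F^2=\|(I-\Pi)X\|_F^2\ge\delta_k.$$

By (2.3), passing from $\widetilde C_k$ to $C_{k+1}$ increases this squared norm by

$$\|(I-\Pi)z_k\|^2/\theta_k\le(\sigma+\|\nu_k\|)^2/\theta_k.$$

As $C_0=0$, summation proves (3.10).

For $k<\min\{\ell,m\}$ we have $R_k=C_k(I-GG^T)D_k^T=X(D_kM)^T$. Therefore

$$\|R_k\|_F^2=\delta_k\|D_kM\|_F^2=\delta_k\big(\|D_k\|_F^2-\|\widetilde D_k\|_F^2\big).$$

By (2.3), $\|D_{k+1}\|_F^2\le\|\widetilde D_k\|_F^2+\theta_k$. Since $D_0=0$, this gives

$$\sum_{j\le k}\big(\|D_j\|_F^2-\|\widetilde D_j\|_F^2\big)\le\sum_{j<k}\theta_j.$$

The Cauchy–Schwarz inequality and $\sum_{j\le k}\delta_j\le1$ now prove (3.11). □

For the second stage we need three standard inequalities [10]. For any matrices $X,Y$ of matching sizes, $\sigma_i(XY)\le\sigma_i(X)\|Y\|$. For symmetric $X$ and positive semidefinite $Y$, with eigenvalues in decreasing order,

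$$\lambda_i(X+Y)\le\lambda_i(X)+\|Y\|,\qquad\sum_{i\le j}\lambda_i(X+Y)\le\sum_{i\le j}\lambda_i(X)+\operatorname{tr}Y.$$

**Lemma 3.6** *Let $\ell<m$ and $\vartheta=\max_{k<m}\theta_k$. Let $N$ be the matrix with the columns $\theta_{k-1}^{-1/2}\mu_k$, $\ell<k<m$, where $\mu_k=\nu_k-(d_{k-1}^Td_k)\nu_{k-1}$. Then the second stage is well defined, and*

$$\|J^{-1}(\widetilde Q_k-A)\|\le\|J^{-1}A\|+\gamma\|N\|_F,\qquad\ell\le k<m. \tag{3.12}$$

*Moreover, with $\bar\sigma^2=(1+\vartheta)(\sigma^2+\|N\|_F^2)$,*

$$\sum_{\ell<k<m}(\rho_k-\bar\sigma)_+^2\le(1+\vartheta)\big(F^2+\|N\|_F^2\big). \tag{3.13}$$

**Proof** We turn the nonlinear data into exactly linear data on a larger space. Let $e_k$, $\ell<k<m$, be the unit vectors that index the columns of $N$, and put

$$\hat A=[A,\ N],\qquad\hat a_k=\begin{pmatrix}a_k\\ \theta_{k-1}^{1/2}e_k\end{pmatrix}.$$

Then $\hat A\hat a_k=Aa_k+\mu_k$. From (2.1) and $z_j=Ad_j+\nu_j$ we obtain, for $k>\ell$,

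$$r_k=z_k-(d_{k-1}^Td_k)z_{k-1}-U_{k-1}V_{k-1}^Ta_k=\hat A\hat a_k-U_{k-1}V_{k-1}^Ta_k. \tag{3.14}$$

We claim that for $\ell\le k<m$ there is a matrix $Z_k$ such that

$$\hat V_k=\begin{pmatrix}V_k\\ Z_k\end{pmatrix}\quad\text{satisfies}\quad\|\hat V_k\|\le1,\qquad U_k=\hat A\hat V_k,\qquad Z_k^Te_j=0\quad(j>k). \tag{3.15}$$

For $k=\ell$ take $Z_\ell=0$. Assume (3.15) for $k-1$. Then $H=I-\hat V_{k-1}\hat V_{k-1}^T$ is positive semidefinite and $\hat V_{k-1}^T\hat a_k=V_{k-1}^Ta_k$. Since $\|V_{k-1}\|\le1$ and $\|a_k\|\le1$,

$$\beta_k^2=\hat a_k^TH\hat a_k,\qquad0<\theta_{k-1}\le\beta_k^2\le1+\vartheta.$$

Put $\hat V'=[\hat V_{k-1},\ H\hat a_k/\beta_k]$. Its upper block is $V'$, its lower block has zero rows in the positions $j>k$, and $\hat A\hat V'=U'$ by (3.14). Furthermore,

$$I-\hat V'\hat V'^T=H-\frac{H\hat a_k\hat a_k^TH}{\hat a_k^TH\hat a_k}$$

is positive semidefinite by the Cauchy–Schwarz inequality. So $\|\hat V'\|\le1$, and $\hat V_k=\hat V'W$ satisfies (3.15). This proves the claim.

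The matrix $A-\widetilde Q_k$ consists of the first $n$ columns of $\hat A(I-\hat V_k\hat V_k^T)$. Hence $\|J^{-1}(A-\widetilde Q_k)\|\le\|J^{-1}\hat A\|$, which gives (3.12).

Next, $\sigma_i(U')\le\sigma_i(\hat A)$ and $\hat A\hat A^T=AA^T+NN^T$. Therefore

$$\sigma_p(U')^2\le\sigma^2+\|N\|_F^2,\qquad\|U_k\|_F^2=\sum_{i<p}\sigma_i(U')^2\le F^2+\|N\|_F^2.$$

Consider the increments

$$\iota_k=\|U_k\|_F^2-\|U_{k-1}\|_F^2=\rho_k^2/\beta_k^2-\sigma_p(U')^2.$$

They are nonnegative, because the smallest eigenvalue of $U'^TU'$ does not exceed its last diagonal entry. Their sum is at most $F^2+\|N\|_F^2$. Since $\rho_k^2\le\bar\sigma^2+(1+\vartheta)\iota_k$, we have $(\rho_k-\bar\sigma)_+^2\le(1+\vartheta)\iota_k$, and (3.13) follows. □

We now combine the two stages. Note that the error $\eta\sigma$ in the next statement is relative to $\sigma$, although $\varepsilon$ does not depend on $\sigma$. This is the purpose of the switching test.

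**Proposition 3.7** *Let $\Gamma\ge1$ and $q,\eta\in(0,1)$. There is an $\varepsilon>0$, depending only on $\Gamma$, $q$, $\eta$ and the constants of $g$, such that the following holds for all $p$, $B_0$ and $m$. If $x_0,\dots,x_m$ have nonzero steps, $t_0\le\varepsilon$, and*

$$t_j\le\Gamma q^{j-i}t_i,\qquad0\le i\le j\le m, \tag{3.16}$$

*then the WRR update is well defined and*

$$\|J^{-1}(B_k-J)\|\le\|J^{-1}A\|+\eta,\qquad k\le m, \tag{3.17}$$

$$\sum_{k<m}\big(\rho_k-(1+\eta)\sigma\big)_+^2\le(2F+\eta)^2. \tag{3.18}$$

**Proof** Take $\varepsilon\le\min\{1,\Delta_0/\Gamma\}$. The letter $c$ denotes varying positive constants that depend only on $\Gamma$, $q$ and the constants of $g$.

For $k<m$ we have $t_k>0$, since otherwise (3.16) gives $s_k=0$. By Lemma 3.1, $g(x_k)\ne0$ and

$$c^{-1}t_k^{1/2}\le\theta_k\le c\,t_k^{1/2},\qquad\|\nu_k\|\le c\,t_k.$$

Summing geometric series in (3.16) gives, for $i<m$ and $\alpha\in\{\frac12,1,\frac32\}$,

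$$\sum_{i\le j<m}t_j^{\alpha}\le c\,t_i^{\alpha},\qquad\sum_{j\le i}t_j^{-1/2}\le c\,t_i^{-1/2}. \tag{3.19}$$

Apply Lemma 3.4 to the steps $k\le\min\{\ell,m-1\}$. If $\ell<m$, we do this with $R_\ell$ replaced by zero, which changes neither $B_k$ nor $\rho_k$ for $k\le\ell$. By (3.11) and (3.19), $\omega\le c\,t_0^{1/4}$. For small $\varepsilon$ we obtain (3.17) for $k\le\min\{\ell,m\}$, and

$$\sum_{k\le\min\{\ell,m-1\}}(\rho_k-\sigma)_+^2\le(F+\eta/2)^2. \tag{3.20}$$

This completes the proof if $\ell\ge m$.

Let $\ell<m$. The definition of $\ell$, (3.10) and (3.19) give

$$1<\sum_{j<\ell}\frac{2\sigma^2+2\|\nu_j\|^2}{\theta_j}\le c\,\sigma^2t_\ell^{-1/2}+c\,t_0^{3/2}.$$

For small $\varepsilon$ the last term is below $1/2$, and so $t_\ell^{1/2}\le c\,\sigma^2$. Since $\|\mu_k\|\le c\,t_{k-1}$ and $t_\ell\le\Gamma t_0$, the matrix $N$ of Lemma 3.6 satisfies

$$\|N\|_F^2\le c\sum_{\ell<k<m}t_{k-1}^{3/2}\le c\,t_\ell^{3/2}\le c\,t_0\min\{\sigma^2,1\}.$$

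Also $\vartheta\le c\,t_0^{1/2}$. Hence, for small $\varepsilon$, we have $\bar\sigma\le(1+\eta)\sigma$, and the right side of (3.13) is at most $2F^2+\eta^2/2$. Adding (3.20) proves (3.18).

For $\ell<k\le m$, (2.1) gives

$$B_k-J=(\widetilde Q_{k-1}-A)(I-P_{k-1})+\nu_{k-1}d_{k-1}^T.$$

So (3.17) follows from (3.12), after a last reduction of $\varepsilon$. □

**Proof (of Theorem 3.2)** Choose $\eta'\in(0,\eta]$ such that $\kappa'=\kappa+\eta'$ satisfies $\kappa'<1/2$ and $\kappa'/(1-\kappa')<q$. Take $\varepsilon$ from Proposition 3.7 for $\Gamma=1$, $q$ and $\eta'$. Decrease it until

$$\varepsilon\le\Delta_0,\qquad\kappa'+\gamma K\varepsilon\le q(1-\kappa'),\qquad\gamma K\varepsilon\le(1-q)/2.$$

Suppose that $x_0,\dots,x_m$ have been computed and $t_{k+1}\le qt_k$ for $k<m$. If $g(x_m)=0$, then $x_m=x^*$ by (3.3). Otherwise we use (3.17). Since $J^{-1}A=I-J^{-1}B_0$, it gives $\|J^{-1}B_m-I\|\le\kappa'$. So $B_m$ is nonsingular, $s_m\neq0$, and

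$$J^{-1}B_m(x_{m+1}-x^*)=(J^{-1}B_m-I)(x_m-x^*)-J^{-1}\big(g(x_m)-J(x_m-x^*)\big).$$

By (3.2), $(1-\kappa')t_{m+1}\le(\kappa'+\gamma Kt_m)t_m$, and thus $t_{m+1}\le qt_m$. By induction the method is well defined and (3.18) holds for every $m$.

Put $\xi_k=(\rho_k-(1+\eta)\sigma)_+$. Then $\sum_k\xi_k^2\le(2F+\eta)^2$. For a full step, $y_k-B_ks_k=g(x_{k+1})$, which proves (3.4). By (3.2), a full step also satisfies

$$(1-\gamma Kt_{k+1})\,t_{k+1}\le\gamma\|g(x_{k+1})\|\le\gamma\rho_k(t_k+t_{k+1}). \tag{3.21}$$

The first factor is at least $(1+q)/2$, and $t_k+t_{k+1}\le(1+q)t_k$. This proves (3.5).

Now multiply (3.5) over the first $k$ steps. The arithmetic-geometric mean inequality and $\sum_{j<k}\xi_j\le\sqrt k\,(2F+\eta)$ give (3.6). The last assertions hold because $\xi_k\to0$, and because $\sigma=0$ when $\operatorname{rank}A<p$. □

**Proof (of Theorem 3.3)** Let $\kappa$ be the midpoint of $(1+\eta)\gamma\sigma$ and $1/2$, and let $q$ be the midpoint of $\kappa/(1-\kappa)$ and $1$. Call step $k$ *regular* if $\gamma\rho_k\le\kappa$. Whenever (3.18) holds, the number of irregular steps with $k<m$ is at most

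$$n_0=\Big\lfloor\frac{\gamma^2(2F+\eta)^2}{(\kappa-(1+\eta)\gamma\sigma)^2}\Big\rfloor.$$

Put $\Gamma_0=1+2\Lambda\|J\|$. Choose $t^*>0$ so small that $\Gamma_0t^*\le\Delta_0$ and that $h=\gamma K\Gamma_0t^*$ satisfies

$$h<\tfrac12-\kappa,\qquad h\le\frac{1-q}2,\qquad\frac{\kappa}{1-h-\kappa}\le q.$$

Consider a step with $0<t_k\le t^*$. By (3.3), $t_{k+1}\le\Gamma_0t_k$, and hence $\gamma\|\nu_k\|\le h$. If it is not a full step, then $\|B_ks_k\|\le\|g(x_k)\|=\|s_k\|/\Lambda$. In that case

$$\gamma\rho_k\ge\gamma\|Jd_k\|-\gamma\|\nu_k\|-\gamma/\Lambda\ge\tfrac12-h>\kappa.$$

So a regular step is a full step. For such a step (3.21) gives $t_{k+1}\le qt_k$, and then (3.4) and (3.5) follow as before, with $\xi_k=(\rho_k-(1+\eta)\sigma)_+$.

Let $\Gamma=(\Gamma_0/q)^{n_0+1}$. Take $\varepsilon\le t^*/\Gamma$ so that Proposition 3.7 applies with $\Gamma$, $q$ and $\eta$. We show by induction that (3.16) holds and that at most $n_0$ of the first $m$ steps are irregular. This is clear for $m=0$.

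Assume it for $m$, and let $g(x_m)\neq0$. Then $t_k\le t^*$ for $k\le m$, and at most $n_0+1$ of the first $m+1$ steps are irregular. Each of these multiplies the error by at most $\Gamma_0$, and each other step multiplies it by at most $q$. Hence (3.16) holds for $m+1$. Proposition 3.7 then gives (3.18) for $m+1$, so that at most $n_0$ of these steps are irregular. This closes the induction.

Convergence follows from (3.16), and the bound on $\sum_k\xi_k^2$ from (3.18). The last assertions follow as in Theorem 3.2. □

**Remark 3.8** For $p>n$ all $\delta_k$ vanish, and the WRR method is the method of Broyden. The argument also recovers [15, Theorem 3.3]. Indeed, for arbitrary $R_k$ satisfying (1.4), condition (3.16) gives $\omega\le c\,t_0$. Lemma 3.4 with $p=n+1$ then yields (3.17) and (3.18) with $\sigma=0$, and the proof of Theorem 3.2 applies unchanged.

## 4 Testfunctions

On the following two functions the iterations can be followed exactly. The first shows that (1.5) is sharp for the WRR method. The second shows that Theorem 3.2 is false for the BRR method. In both, $e_0,\dots,e_{n-1}$ is the standard basis and $x^*=0$.

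### 4.1 Weighted shift function

**Proposition 4.1** *For every $p\geq1$ there are a linear $g$ and a matrix $B_0$ with $\|I-J^{-1}B_0\|<1/2$ such that, from some starting points arbitrarily close to $x^*$, the WRR method satisfies*

$$\limsup_{k\to\infty}\frac{\|g(x_{k+1})\|}{\|s_k\|}=\sigma_p(J-B_0)>0.$$

**Proof** Let $n=2p+3$, $0<\alpha<1/6$, $B_0=I$ and $g(x)=(I+A)x$, where

$$Ae_j=-\alpha_je_{j+1}\quad(j\le2p+1),\qquad Ae_{2p+2}=-\alpha_{2p+2}e_{2p+1}.$$

The weights are

$$\alpha_j=\alpha\ \ (j\le p),\qquad\alpha_j=2\alpha\ \ (p<j<2p),\qquad(\alpha_{2p},\alpha_{2p+1},\alpha_{2p+2})=(\alpha/2,\alpha,\alpha/2).$$

The matrix $AA^T$ is diagonal. Exactly $p-1$ of its entries equal $4\alpha^2$, and the largest of the others is $\alpha^2$. Hence $\sigma_p(A)=\alpha$ and $\|J^{-1}A\|\le2\alpha/(1-2\alpha)<1/2$.

Choose $x_0$ with $g(x_0)=te_0$, where $0<t<\alpha^4$ is small enough for Theorem 3.2 to apply. If $g(x_k)$ is a multiple of $e_j$ and $B_ke_j=e_j$, then

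$$s_k=-g(x_k),\qquad g(x_{k+1})=-Ag(x_k),\qquad\rho_k=\alpha_j.$$

The rows of $B_k-I$ lie in the span of the earlier steps. So this situation holds with $j=k$ for all $k\le2p+2$.

For $k<p$ we have $\delta_k=0$. The vectors $\theta_j^{-1/2}z_j$, $j<p$, are orthogonal and longer than $1$. Hence $\delta_p>1$ and $\ell=p$.

The steps $p<k<2p$ supply $p-1$ orthogonal columns $r_k/\beta_k$, each longer than $\alpha$, and all of them are retained. By induction, every later column is orthogonal to these and has length at most $\alpha$, and is therefore discarded. Thus the columns of $V_k$ stay in the span of $e_{p+1},\dots,e_{2p-1}$, and the situation above persists, with $j$ alternating between $2p+1$ and $2p+2$. So $\rho_k$ eventually alternates between $\alpha$ and $\alpha/2$. □

### 4.2 Perturbed identity function

**Proposition 4.2** *Let $p\ge3$ and $n=p+2$. There is a $C^1$ function $g$ that satisfies (3.1) with $J=I$, and there is a sequence of initial data $(x_0,B_0)\to(x^*,J)$ with $\operatorname{rank}(J-B_0)=2$, for each of which the BRR method converges only linearly.*

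**Proof** Let $\mathcal P$ be the plane spanned by $e_p$ and $e_{p+1}$, and let $O=e_{p+1}e_p^T-e_pe_{p+1}^T$. Put $h_i=8^{-2^i}$, so that $h_{i+1}=h_i^2$. For $b\in\{0,p,2p,\dots\}$ and $0\le j\le p$ define

$$x_j^b=\sum_{i=j}^ph_{b+i}e_i.$$

Let $\chi$ be a smooth function supported in the unit ball, with $\chi(0)=1$, and set

$$g(x)=x-\sum_b\sum_{j<p}\chi\Big(\frac{4(x-x_j^b)}{h_{b+j}}\Big)\,x_{j+1}^b.$$

On the support of the term $(b,j)$ we have $\frac34h_{b+j}\le\|x\|\le\frac32h_{b+j}$ and $e_j^Tx\neq0$. So the supports are disjoint and do not meet $\mathcal P$. On its support this term is $O(\|x\|^2)$ and its derivative is $O(\|x\|)$, uniformly in $b$ and $j$. Hence $g$ is $C^1$ and satisfies (3.1) with $J=I$. Moreover, $g$ is the identity on $\mathcal P$, and $g(x_j^b)=h_{b+j}e_j$ for $j\le p$.

Fix $b$, put $\tau=h_{b+p}$, and start from $x_0=x_0^b$ and $B_0=(I-\tau O)^{-1}$. Then $A=I-B_0$ has rank two, range $\mathcal P$ and norm at most $\tau$. All matrices $B_k$ below satisfy $\|B_k-I\|<1$ and are therefore nonsingular.

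Nothing is removed in the first $p$ steps, and induction gives

$$x_j=x_j^b,\qquad B_j=B_0-\sum_{i<j}h_{b+i}e_{i+1}e_i^T,\qquad j\le p.$$

Let $S=-\sum_{i<p-1}h_{b+i}e_{i+1}e_i^T$. Its rows and columns are orthogonal to $\mathcal P$, and its smallest nonzero singular value is $h_{b+p-2}$.

We claim that, for $k\ge p$,

$$x_k\in\mathcal P,\qquad B_k=B_0+S+u_kd_{k-1}^T,$$

where $u_k\in\mathcal P$, $\|u_k\|<h_{b+p-2}$, and $d_{k-1}$ is orthogonal to $B_0^{-1}x_k$ and to the rows of $S$. This holds for $k=p$.

If it holds for $k$, then $s_k=-B_0^{-1}x_k\in\mathcal P$ and $x_{k+1}=\tau Ox_k$. The $p$th term of the singular value decomposition of $B_k-B_0$ is $u_kd_{k-1}^T$. So $\widetilde Q_k=S$, and (2.1) gives $u_{k+1}=Ad_k$. Finally, $B_0^{-1}x_{k+1}=-\tau Os_k$ is orthogonal to $d_k$. This proves the claim.

Hence $\|x_{k+1}\|=\tau\|x_k\|>0$ for all $k\ge p$. Letting $b\to\infty$ gives the required sequence of initial data. □

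For large $b$, Theorem 3.2 applies to the same data with $\sigma=0$. The WRR method, with the same $p$, then converges q-superlinearly or stops at $x^*$.

## 5 Conclusion

The convergence theorem of [15] needs perturbations that are smaller than the steps, and a fixed memory cannot guarantee this. With the WRR update, that hypothesis is replaced by conditions on $J$ and $B_0$. Under the hypotheses of Theorem 3.2 or Theorem 3.3, $p$ pairs of vectors give local q-superlinear convergence when $\operatorname{rank}(J-B_0)<p$, and the bound (1.5) for arbitrary rank.

For a period map $f$ and $B_0=-I$, the matrix $J-B_0$ is the monodromy matrix $J_f(x^*)$. Theorem 3.3 then makes precise the link between low dimensional dynamics and small $p$ that was suggested in [15]. For local convergence with bounded steps it suffices that $\|J^{-1}\|\,\sigma_p(J_f(x^*))<1/2$, however large the leading singular values are.

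The results are local and assume exact arithmetic, and we have not tested the method numerically. Proposition 4.1 shows that (1.5) is sharp for this method. It is not a lower bound for every algorithm that uses the same amount of storage.
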